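# Tight Bounds on Breakpoints and Safe Jumps in Reweighted Energy Games with Moderate Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(|V|^2|E|W)$-time algorithms of Comin and Rizzi solve a Mean Payoff Game (MPG) by scanning reweighted Energy Games (EGs) along $\Theta(|V|^2W)$ Farey thresholds. The faster one jumps over some of them. We determine the worst-case limits of jumping for $1000\le W\le 2^{c|V|^{1/3}}$, where $c>0$ is an absolute constant. Firstly, we construct games with $O(n)$ vertices and arcs in which the minimum credit of one vertex, at any threshold $\lambda\in[0,W/1000]$, is an affine function of $\lambda$ minus
$$\min_{n/2<b\le n}\operatorname{dist}(b\lambda,\mathbb Z).$$
Hence a single energy-level can have $\Theta(|V|^2W)$ breakpoints, which is the largest possible order. Secondly, every positional strategy that wins with this credit secures no more than the next fraction with denominator at most $n$. Hence a scheme that jumps only as far as such strategies certify needs $\Omega(|V|^2W)$ phases, however it solves the EGs. Finally, in a query model that allows a fixed number $\beta$ of backtracking steps, the optimal number of phases is $\Theta\big((|V|^2W)^{1/(\beta+1)}\big)$.

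## 1. Introduction

In a *Mean Payoff Game* $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$, two players build an infinite path in a finite directed graph with integer weights of absolute value at most $W$. Player $i$ picks the next arc at the vertices of $V_i$. Player 0 wants the long-run average weight to be high, and Player 1 wants it low. Every vertex has a value, and both players have optimal positional strategies (Ehrenfeucht and Mycielski, 1979).

Zwick and Paterson (1996) computed the values in pseudo-polynomial time. Brim et al. (2011) lowered the bound to $O(|V|^2|E|W\log(|V|W))$ by bisection over a threshold $\lambda$. Each step computes the least *Small Energy-Progress Measure* (SEPM) of the reweighted EG $\Gamma^{w-\lambda}$. This gives, for each vertex $v$, the least initial credit $f_\lambda(v)$ with which Player 0 can pay $\lambda$ per move forever. Recently, MPGs have been solved in quasi-polynomial time (OpenAI, 2026) and in strongly polynomial time; Comin (2026) gives an account and an explicit bound of $O(|E|+|V|^{58.70})$. The energy bounds remain smaller when $W$ is a polynomial of low degree.

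Comin and Rizzi (2017) removed the logarithmic factor by visiting all $\Theta(|V|^2W)$ candidate values in increasing order, with one *Scan-Phase* each. They then introduced *Jumping* (Comin and Rizzi, 2016). An Energy-Increasing Jump skips thresholds at which no energy-level changes. A Unitary-Advance Jump moves to the next integer and backtracks if it has passed a value. They close by proposing to combine Jumping with strategy improvement.

This suggests a stronger jump. A phase at $\lambda$ yields an *energy-optimal* strategy, that is, a positional strategy that wins with the minimum credit. One can compute the mean payoff it really secures and continue just above that, in the manner of Dinkelbach (1967). We show that in the worst case this saves only a constant factor over visiting every threshold.

**Contribution.** The lower bounds below hold for $1000\le W\le 2^{c|V|^{1/3}}$ and large $|V|$. This range covers weights of polynomial and quasi-polynomial growth.

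- *A Game with a Breakpoint at Every Farey Term.*

Theorem 1 gives a game of size $O(n)$ and value $R=W/1000$ with a distinguished vertex $s$. The function $\lambda\mapsto f_\lambda(s)$ has a breakpoint at every fraction in $(0,R)$ with denominator at most $n$. For every $\lambda\in[0,R]$, every strategy that is energy-optimal from $s$ secures at most the next such fraction.

- *Tight Lower Bounds for Jumping.*

Theorems 2–4 derive the bounds in Table 1. They limit the scanning method and say nothing about the complexity of MPGs in general.

| Quantity | Worst case | Theorem |
|---|---|---|
| Breakpoints of one energy-level | $\Theta(\lvert V\rvert^2W)$ | 2 |
| Strategies needed to be energy-optimal at all thresholds | $\Theta(\lvert V\rvert^2W)$ | 2 |
| Changes of arc compatibility along a full scan | $\Theta(\lvert V\rvert^2\lvert E\rvert W)$ | 2 |
| Phases with safe jumps only | $\Theta(\lvert V\rvert^2W)$ | 3 |
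| Phases with $\beta$ backtracking steps (query model, $\beta$ fixed) | $\Theta((\lvert V\rvert^2W)^{1/(\beta+1)})$ | 4 |

*Table 1: The upper bounds are elementary. The lower bounds are the contribution of this work.*

Parametric problems on graphs have a long history. If Player 1 owns every vertex, $f_\lambda(v)$ is convex with at most $|V|$ pieces, as in Karp and Orlin (1981). Superpolynomial bounds for parametric shortest paths need larger slopes (Carstensen, 1983). For other parametrizations of MPGs, Gaubert and Sergeev (2013) bound the number of pieces pseudo-polynomially, and Gaubert, Katz and Sergeev (2012) do the same for Newton iterations.

The closest lower bound we know is that of Fearnley, Ibsen-Jensen and Savani (2020). They obtain exponentially many breakpoints in one-clock priced timed games by repeated doubling with minima and maxima. Lemma 1 uses the same idea. On its own it yields $\Omega(|V|W)$ breakpoints here, all with a common denominator. The difficulty is to serve $\Theta(|V|)$ denominators with $O(1)$ arcs each. For this we write a denominator with three digits and use three tables, each ignoring one digit. Related digit tricks occur in arithmetic Kakeya sets (see Green and Ruzsa, 2019) and in the universal graphs of Fijalkow, Gawrychowski and Ohlmann (2018).

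**Organization.** Section 2 fixes notation and proves the basic upper bound. Section 3 builds the gadgets, and Section 4 assembles and analyses the game. Section 5 derives the bounds for Jumping, and Section 6 concludes.

## 2. Notation and Preliminaries

We write $\|x\|_P=\operatorname{dist}(x,P\mathbb Z)$ and $\|x\|=\|x\|_1$. Paths may be empty and may repeat vertices.

### 2.1. Mean Payoff Games and Reweighted Energy Games

All strategies are positional strategies of Player 0. The graph $G_\sigma$ keeps all arcs of Player 1 and the arcs chosen by $\sigma$. The payoff $\mathrm{val}^\sigma(v)$ that $\sigma$ *secures* from $v$ is the least mean weight of a cycle reachable from $v$ in $G_\sigma$. The *value* of $v$ is $\max_\sigma \mathrm{val}^\sigma(v)$.

For real $\lambda$, a finite path $\pi$ has $\mathrm{cost}_\lambda(\pi)=|\pi|\lambda-w(\pi)$. Put
$$f^\sigma_\lambda(v)=\sup\{\mathrm{cost}_\lambda(\pi):\pi\text{ is a finite path from }v\text{ in }G_\sigma\},\qquad f_\lambda(v)=\min_\sigma f^\sigma_\lambda(v).$$
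The supremum is finite exactly when $\mathrm{val}^\sigma(v)\ge\lambda$, and then a simple path attains it. We call $f_\lambda(v)$ the *energy-level* of $v$. A strategy $\sigma$ is *energy-optimal from $v$ at $\lambda$* if $f^\sigma_\lambda(v)=f_\lambda(v)<\infty$.

**Proposition 1** (Brim et al., 2011). *The function $f_\lambda$ is the least $f:V\to[0,\infty]$ such that*
$$f(u)\ge f(v)+\lambda-w(u,v)\tag{1}$$
*holds for some arc $(u,v)$ out of each $u\in V_0$ and for all arcs out of each $u\in V_1$.*

This holds for real $\lambda$ as well. Each $f^\sigma_\lambda$ is a solution, and so is their minimum. Conversely, if $\sigma$ chooses arcs satisfying (1) for a solution $f$, then summing (1) along paths gives $f^\sigma_\lambda\le f$.

For rational $\lambda$, the function $f_\lambda$ is the least SEPM of $\Gamma^{w-\lambda}$, up to scaling by the denominator. An arc of Player 0 is *compatible* at $\lambda$ if it satisfies (1) for $f=f_\lambda$. A strategy using only compatible arcs is energy-optimal from every vertex of finite level.

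### 2.2. Farey Sequences

Let $\mathbb F_n$ be the set of all rationals with denominator at most $n$. It has $\Phi(n)=\Theta(n^2)$ elements in $(0,1]$.

**Proposition 2.** *On each open interval between consecutive elements of $\mathbb F_{|V|}$, every $f_\lambda(v)$ is affine or identically $\infty$, and the set of compatible arcs is constant.*

*Proof.* Two distinct functions $k\lambda-a$, with integers $a$ and $0\le k\le|V|$, can agree only on $\mathbb F_{|V|}$. Their order is therefore constant on the interval. This order determines which cycles have positive cost, which simple path attains each $f^\sigma_\lambda(v)$, which $\sigma$ is best, and which arcs satisfy (1). ∎

Nothing changes below $-W$ or above $W$, so only $O(|V|^2W)$ intervals matter.

## 3. Waves and Links from Acyclic Arenas

In Sections 3 and 4, $n$ is sufficiently large, $R$ is an integer with $1\le R\le 2^{n^{1/3}}$, and $\lambda\in[0,R]$. We set
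$$K=200,\quad W=1000R,\quad q=2\lceil n^{1/3}\rceil,\quad m=2q,\quad(\ell_1,\ell_2,\ell_3)=(q,\,q+1,\,q^2).$$
None of the graphs we build depends on $\lambda$.

A *circuit* is an acyclic arena with a single sink $o$ and weights in $[-W,W]$. Its vertices are evaluated by $F(o)=0$ and
$$F(u)=\min_{(u,v)\in E}\big(F(v)+\lambda-w(u,v)\big)\quad\text{for }u\in V_0,$$
with a maximum for $u\in V_1$. Thus vertices are min and max gates, and arcs point from a gate to its arguments.

A vertex $v$ *carries $x$ at grade $g$* if $F(v)=g\lambda+x$. A *wire* of length $d\ge1$ and integer shift $a$, where $|a|\le dW$, is a path of $d$ arcs with total weight $-a$. It turns $x$ at grade $g$ into $x+a$ at grade $g+d$. Gates read their arguments through wires, by default of length 1 and shift 0.

### 3.1. Folds and Waves

**Lemma 1.** *Let $1\le\kappa\le T$ be integers. There is a gadget with two inputs, two outputs and $O(D+1)$ arcs, in which all paths from an output to an input have the same length $D\le\log_2(2T)+2T/W$. If the inputs have $F$-values $x,y$ with $0\le x-y\le T$, then the $F$-values $x',y'$ of the outputs satisfy*
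$$x'+y'=x+y+2D\lambda,\qquad x'-y'=\|x-y\|_{2\kappa}.$$

*Proof.* The map $(x,y)\mapsto(\min(x,y+a),\max(x-a,y))$ preserves the sum. It sends a difference $z\in[0,2a]$ to $\min(z,2a-z)=\|z\|_{2a}$. We implement it with two gates and four wires of length $\lceil a/W\rceil$, which adds $\lceil a/W\rceil\lambda$ to both coordinates.

Let $J\ge0$ be least with $2^J\kappa\ge T$, and apply these maps for $a=2^{J-1}\kappa,\dots,2\kappa,\kappa$. Since $\big\|\|z\|_{4a}\big\|_{2a}=\|z\|_{2a}$, the final difference is $\|x-y\|_{2\kappa}$. The depth is at most $J+2^J\kappa/W$, and $2^J\kappa<2T$. ∎

**Lemma 2.** *Let $N,P\ge1$ and $a$ be integers. There is $g_0=O(N+P+\log R)$ such that, for every integer $g\ge g_0$, some circuit with $O(g)$ arcs has two vertices carrying the waves $\pm\|N\lambda+a\|_P$ at grade $g$.*

*Proof.* We may assume $0\le a<P$. Take two wires to $o$, of lengths $P+2N$ and $P$ and shifts $a$ and $-a$. They carry $\pm(N\lambda+a)$ at grade $P+N$. Apply Lemma 1 with $\kappa=P$ and $T=2NR+2P$, and use $\|2z\|_{2P}=2\|z\|_P$. Two further wires raise the grade to $g$. ∎

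All waves below have $N,P\le5m\ell_3=O(n)$. We fix an integer $L=\Theta(n)$, with $L>\max(n,2\ell_3)$, such that all of them are available at every grade $g\ge L-m-6$.

### 3.2. Charts and Links

We next want to add $i\ell_t\lambda$ modulo 1 to a signal while keeping it bounded. We guess a constant amount of information about $\lambda$ and build one circuit for each guess.

**Definition 1.** A *chart* $\chi$ consists of six residues $\rho_t,\rho'_t$ modulo $K$, for $t=1,2,3$. Given $\lambda$, let $A_t\equiv\rho_t$ be an integer of its class nearest to $\ell_t\lambda$. Let $B_t\equiv\rho'_t$ be an integer of its class nearest to $m\ell_t\lambda$. Put
$$\Delta_\chi=\max_t\max\big(|\ell_t\lambda-A_t|,\ |m\ell_t\lambda-B_t|\big).$$
The chart is *valid* at $\lambda$ if $\Delta_\chi\le3$.

For every $\lambda$, some chart has $\Delta_\chi\le1/2$. For $0\le i\le m$, define
$$\alpha_t(i)=i\ell_t\lambda-\lfloor iB_t/m\rfloor .$$
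This equals $\frac im(m\ell_t\lambda-B_t)$ plus the fractional part of $iB_t/m$. So in a valid chart,
$$\alpha_t(0)=0,\qquad-3\le\alpha_t(i)\le4,\qquad|\alpha_t(m)|\le3.\tag{2}$$

**Lemma 3.** *For each chart and each $t$ there are a control circuit with $O(n)$ arcs and gadgets $\Lambda_t(1),\dots,\Lambda_t(m)$, called links. A link has $O(\ell_t)$ arcs, one input and one output, and it also reads vertices of the control circuit. The following hold.*

1. *Every path from the output of $\Lambda_t(i)$ to its input has length $\ell_t-3$.*
2. *Suppose the chart is valid and the input carries $e\in[-70,70]$ at grade $L$. Then the output carries $e+\alpha_t(i)-\alpha_t(i-1)$ at grade $L-3$.*

*Proof.* We drop the index $t$. All statements about values assume the hypotheses of Item 2. Put $\phi=\ell\lambda-A$, so $|\phi|\le3$. A link has two stages.

*Coarse stage.* Represent $\rho$ by an integer in $(-2K,-K]$. Since $A\ge-3$, we have $A=\rho+Kp$ with an integer $p\ge0$. The input has $F$-value $x=L\lambda+e$. The control circuit contains a wire to $o$ with $F$-value $y=(L-2\ell)\lambda+2\rho-K/2$. Then
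$$x-y=2Kp+(K/2+e+2\phi),$$
and the bracket lies in $[24,176]\subset[0,K]$. Hence $\|x-y\|_{2K}=x-y-2Kp$. Also $0\le x-y\le2\ell R+5K$.

Apply Lemma 1 with $\kappa=K$ and $T=2\ell R+5K$. Its first output is $x'=x+D\lambda-Kp$. Since $\log_2R\le\ell/2$, for large $n$ we have
$$D\le\log_2R+\log_2(4\ell+2000)+\ell/250+2\le\ell-6.$$
Append a wire of length $\ell-5-D$ and shift $-\rho$. The resulting vertex has $F$-value $x+(\ell-5)\lambda-A$, so it carries $e+\phi$ at grade $L-5$.

*Fine stage.* Put $h=B-mA$. Then $|m\phi-h|\le3$, so $h$ belongs to
$$H=\{h'\in\mathbb Z:\ |h'|\le4m,\ h'\equiv\rho'-m\rho\pmod K\}.$$
This set does not depend on $\lambda$. For $h'\in H$ let $c_i(h')=\lfloor ih'/m\rfloor-\lfloor(i-1)h'/m\rfloor\in[-4,4]$. By the definition of $\alpha$,
$$\alpha(i)-\alpha(i-1)=\phi-c_i(h).$$
It remains to subtract $c_i(h)$.

We have $\|m\ell\lambda-m\rho+4m\|_{mK}=m\phi+4m$, because $m\phi+4m\in[m,7m]$. So Lemma 2 provides $\pm(m\phi+4m)$ at grade $L-m-6$. For each $h'\in H$, a max gate reading these two vertices through wires of length $m$ carries $|m\phi-h'|-K/2$. For each $i$ and each $c\in c_i(H)$, a min gate then carries
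$$z_{i,c}=\min\{|m\phi-h'|-K/2:\ h'\in H,\ c_i(h')=c\}$$
at grade $L-5$. This completes the control circuit, which has $O(n+m^2)=O(n)$ arcs.

Distinct elements of $H$ differ by at least $K$. Therefore $z_{i,c}\le-97$ if $c=c_i(h)$, and $z_{i,c}\ge97$ otherwise. The link ends with two layers of gates computing
$$\min_{c\in c_i(H)}\max(e+\phi-c,\ z_{i,c}).$$
Since $|e+\phi-c|\le77$, the result is $e+\phi-c_i(h)$ at grade $L-3$. This proves Item 2.

Every path to the input has length $2+(\ell-5-D)+D=\ell-3$, which proves Item 1. ∎

Any number of copies of the links can share one control circuit.

## 4. A Game with a Breakpoint at Every Farey Term

Let $\lambda^+$ be the least element of $\mathbb F_n$ greater than $\lambda$, and let
$$\delta(\lambda)=\min_{n/2<b\le n}\|b\lambda\|,$$
where $b$ ranges over integers. Every positive integer up to $n$ has a multiple in $(n/2,n]$. Hence $\delta$ vanishes exactly on $\mathbb F_n$.

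### 4.1. Description of the Game

*Outline.* Player 1 names a fraction $a/b$. Player 0 then chooses between two routes, worth $b\lambda-a$ and $a-b\lambda$ relative to a common baseline. If $\lambda<a/b$, she can afford only the first. That route leads back to the start and closes a cycle of mean at most $a/b$. The routes for different $b$ share their links.

*Digits.* For each $b\in(n/2,n]$, fix a representation
$$b=i\ell_1+(j+m)\ell_2+k\ell_3,\qquad1\le i,j,k\le m-1.\tag{3}$$
To obtain one, write $b-m\ell_2=kq^2+b'$ with $q^2+q<b'\le2q^2+q$. For large $n$ we have $1\le k<m$. Next write $b'=hq+j$ with $1\le j\le q$. Then $q+1\le h\le2q$, and $i=h-j$ satisfies (3).

*Words.* To $b$ we associate three words of links, applied to a signal from left to right:
$$\begin{aligned}
X_{jk}&=\Lambda_3(1)\cdots\Lambda_3(k)\ \ \Lambda_2(1)^2\cdots\Lambda_2(j)^2,\\
Y_{ik}&=\Lambda_3(m)\cdots\Lambda_3(k+1)\ \ \Lambda_1(m)^2\cdots\Lambda_1(i+1)^2,\\
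Z_{ij}&=\Lambda_1(i)\cdots\Lambda_1(1)\ \ \Lambda_2(j+1)\cdots\Lambda_2(m).
\end{aligned}$$
The increments in Lemma 3 telescope. For the three words, their sums are respectively
$$\begin{gathered}
\alpha_3(k)+2\alpha_2(j),\\
\alpha_3(m)-\alpha_3(k)+2\alpha_1(m)-2\alpha_1(i),\\
\alpha_1(i)+\alpha_2(m)-\alpha_2(j).
\end{gathered}$$
Define
$$\xi_b=\alpha_1(i)+\alpha_2(j)+\alpha_2(m)+\alpha_3(k),\qquad\Sigma=2\alpha_1(m)+2\alpha_2(m)+\alpha_3(m).$$
Then
$$X_{jk}Z_{ij}\text{ has total increment }\xi_b,\qquad Y_{ik}Z_{ij}\text{ has total increment }\Sigma-\xi_b.\tag{4}$$
By (3), $\xi_b\equiv b\lambda\pmod1$. In a valid chart, (2) gives $|\xi_b|\le16$ and $|\Sigma|\le15$.

*The circuit.* Let $r$ be a vertex of Player 1 joined to $o$ by a wire of length $L$. It carries 0 at grade $L$. For each chart $\chi$, we build its three control circuits and the following six parts.

1. **The $X$-tree** has one link for each distinct nonempty prefix of the words $X_{jk}$, namely a copy of the prefix's last letter. The link of a one-letter prefix has input $r$. Every other link gets its input from the output of the preceding one through a wire of length 3.

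2. **The $Y$-source** carries, at grade $L$, the shifted wave
$$15-\big\|m(2\ell_1+2\ell_2+\ell_3)\lambda-(2\rho'_1+2\rho'_2+\rho'_3)+15\big\|_K .$$
In a valid chart this equals $15-\|\Sigma+15\|_K=-\Sigma$.

3. **The $Y$-tree** is built like the $X$-tree from the words $Y_{ik}$, with the $Y$-source in place of $r$.

4. **A choice vertex** $u_{b,d}$ of Player 0 is created for each $b$ and each integer $|d|\le17$. It reads the output of $X_{jk}$ with shift $-d$ and the output of $Y_{ik}$ with shift $d$. Its grade is $L-2$.

5. **The $Z$-tree** has one link for each distinct nonempty suffix $S$ of the words $Z_{ij}$, namely a copy of the first letter of $S$. Its input is a max gate. Through wires of length 3, this gate reads the outputs for the suffixes that extend $S$ by one letter. Through wires of length 2, it reads the $u_{b,d}$ with $Z_{ij}=S$. All the words end in $\Lambda_2(m)$, and the output of that link is the *output of the chart*.

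6. **The chart gate** is a min gate of grade $L-2$. It reads the output of the chart and a *mask* carrying $2-\Delta_\chi$ at grade $L-3$. The mask is a minimum of six shifted waves of period $K$.

Finally, $s$ is a max gate reading all chart gates. Its grade is $L-1$. No control circuit, mask or $Y$-tree has a path to $r$.

*The game.* Let $M$ be the number of vertices of the circuit, and let $\nu\in\mathbb F_n\cap[0,R]$. The MPG $\Gamma_\nu$ is obtained by adding two things:

- a *return arc* $(r,s)$ of weight 0;
- a *tail*, which is a path of $M$ arcs of weight $-W$ from $o$ into a cycle of mean $\nu$.

The cycle has length at most $n$ and weights in $[0,R]$. For $\nu=R$ it is a loop. The symbol $F$ still refers to the circuit without these additions.

### 4.2. Correctness of the Construction

**Proposition 3.** *Let $\chi$ be valid at $\lambda$. Replace $r$ by a second sink that carries $x\in[0,2]$ at grade $L$.*

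1. *The output of the chart carries $\max_{b,d}\min(x+\xi_b-d,\ d-\xi_b)$ at grade $L-3$.*
2. *If the $Z$-tree is pruned to the branch leading to one vertex $u_{b,d}$, the output carries the term of that vertex alone. Every path from the output to $r$ then has length $b-3$.*

*Proof.* We check, by induction along the circuit, that every link receives a signal in $[-70,70]$. Each word is made of runs of links with consecutive indices, where a squared run counts as two interleaved runs. By (2), any initial part of a run adds at most 7 in absolute value.

The words $X_{jk}$ and $Y_{ik}$ have three runs each, so signals in their trees are bounded by $15+21=36$. The choice vertices are bounded by $36+17=53$. The words $Z_{ij}$ have two runs. So each signal in the $Z$-tree, pruned or not, is a maximum of numbers bounded by 67.

Thus every link acts as a translation, by Lemma 3. Translations commute with minima and maxima, and (4) gives both formulas.

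After pruning, a path to $r$ must cross exactly the links of $Z_{ij}$ and $X_{jk}$. Their lengths $\ell_t$ sum to $i\ell_1+(m-j)\ell_2+2j\ell_2+k\ell_3=b$. Each link contributes $\ell_t-3$ arcs, and 3 arcs separate consecutive links. The total is $b-3$. ∎

**Proposition 4.** *The following hold in $\Gamma_\nu$ for every $\lambda\in[0,\nu]$.*

1. *$F(s)=(L-1)\lambda-\delta(\lambda)$.*
2. *$f_\lambda(v)=f_\lambda(o)+F(v)<\infty$ for every vertex $v$ of the circuit.*
3. *If $\sigma$ is energy-optimal from $s$ at $\lambda$, then $G_\sigma$ has a cycle through the return arc with mean weight at most $\lambda^+$.*

*Proof of Item (1).* Apply Proposition 3 with $x=0$. The output of a valid chart carries $\max_{b,d}(-|\xi_b-d|)=-\delta(\lambda)$. The mask of an invalid chart is below $-1$, while $\delta(\lambda)\le1/2$. So every chart gate carries at most $-\delta(\lambda)$. A chart with $\Delta_\chi\le1/2$ has mask at least $3/2$, and its gate carries exactly $-\delta(\lambda)$. ∎

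*Proof of Item (2).* The tail offers no choices, and it gives $MW\le f_\lambda(o)<\infty$. Each $F(v)$ is the cost of a path with fewer than $M$ arcs, so $F(v)\ge-MW$. Hence $f_\lambda(o)+F$ is non-negative. Extend this function to the tail by $f_\lambda$.

The extended function meets the conditions of Proposition 1 on the circuit and on the tail. It also satisfies (1) on the return arc, since $F(s)+\lambda\le L\lambda=F(r)$ by Item (1). Thus $f_\lambda\le f_\lambda(o)+F$ on the circuit. The reverse inequality follows from (1) by induction along the acyclic circuit, starting at $o$. ∎

*Proof of Item (3).* Write $\lambda^+=a/b$ with $n/2<b\le n$, and put $\varepsilon=a-b\lambda$. The minimality of $\lambda^+$ gives $(a-1)/b\le\lambda$, so $0<\varepsilon\le1$. Fix a chart with $\Delta_\chi\le1/2$. Then $d=\xi_b+\varepsilon$ is an integer with $|d|\le17$.

Modify the circuit as follows. At $s$, keep only the arc to the gate of this chart. Prune its $Z$-tree to the branch of $u_{b,d}$. Replace $r$ by a sink carrying $2\varepsilon$ at grade $L$. These changes restrict only the moves of Player 1. Let $F'$ be the new evaluation. By Proposition 3,
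$$F'(s)=(L-1)\lambda+\min(2-\Delta_\chi,\ 2\varepsilon-\varepsilon,\ \varepsilon)=(L-1)\lambda+\varepsilon .$$

Start at $s$, follow $\sigma$ at the vertices of Player 0, and follow a maximizing arc at those of Player 1. The cost so far plus the $F'$-value of the current vertex never decreases. We obtain a path $\pi$ of $G_\sigma$, ending at some $v\in\{o,r\}$, with
$$\mathrm{cost}_\lambda(\pi)+F'(v)\ge(L-1)\lambda+\varepsilon.$$

If $v=o$, then $f^\sigma_\lambda(s)\ge\mathrm{cost}_\lambda(\pi)+f_\lambda(o)>f_\lambda(s)$ by Items (1) and (2). This contradicts energy-optimality.

So $v=r$, and $\mathrm{cost}_\lambda(\pi)+\lambda\ge-\varepsilon$. By Proposition 3, $\pi$ has length $b-1$. With the return arc it forms a cycle $C$ of length $b$ with $b\lambda-w(C)\ge-\varepsilon$. That is, $w(C)\le a$. ∎

### 4.3. Size of the Construction

The $X$-tree and the $Y$-tree each contain at most $m$ links with $t=3$ and at most $2m^2$ other links. The $Z$-tree contains at most $m+m^2$ links, none with $t=3$. Together they have $O(m\ell_3+m^2\ell_2)=O(n)$ arcs.

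A chart also has $O(n)$ choice vertices, three control circuits and seven further waves. There are $K^6=O(1)$ charts, and the tail adds $O(n)$ arcs.

**Theorem 1.** *For all sufficiently large $n$ and all integers $1\le R\le2^{n^{1/3}}$, the MPG $\Gamma_R$ has $\Theta(n)$ vertices and arcs and maximum absolute weight $W=1000R$. All its vertices have value $R$. There are integers $a_0,a_1$ such that, for every real $\lambda\in[0,R]$:*

1. *$f_\lambda(s)=a_0+a_1\lambda-\min_{n/2<b\le n}\|b\lambda\|$;*
2. *every positional strategy that is energy-optimal from $s$ at $\lambda$ secures at most $\lambda^+$ from $s$.*

*Proof.* The size was bounded above, and $|V|\ge L>n$. In $\Gamma_\nu$, all levels are finite at $\lambda=\nu$, so all values are at least $\nu$. Player 1 forces the play into the tail by never using the return arc, so all values equal $\nu$. For $\nu=R$ we have $f_\lambda(o)=M(W+\lambda)$. Both items now follow from Proposition 4. ∎

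## 5. Lower Bounds for Jumping through Reweighted EGs

Throughout this section, $n$ and $R$ are as in Theorem 1, so $R\Phi(n)=\Theta(|V|^2W)$. Given a large bound $N$ on the number of vertices and a bound $1000\le W'\le2^{cN^{1/3}}$ on the weights, take $n=\Theta(N)$ and $R=\lfloor W'/1000\rfloor$. This gives the range stated in Section 1.

### 5.1. Breakpoints and Compatible Arcs

**Theorem 2.** *For $n$ and $R$ as in Theorem 1, the following hold, and each bound has the largest possible order.*

1. *In $\Gamma_R$, the function $\lambda\mapsto f_\lambda(s)$ has $\Omega(|V|^2W)$ breakpoints.*
2. *If a set of positional strategies of $\Gamma_R$ contains, for each $\lambda\in[0,R]$, one that is energy-optimal from $s$, then it has $\Omega(|V|^2W)$ elements.*
3. *For each $1\le k\le n$ there is a game with $|V|=\Theta(n)$, $|E|=\Theta(kn)$ and $W=1000R$ in which arcs change compatibility $\Omega(|V|^2|E|W)$ times in total as $\lambda$ increases through $\mathbb F_{|V|}\cap[0,R]$.*

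*Proof.* Proposition 2 gives the matching upper bounds.

(1) The function $\delta$ is non-negative and vanishes exactly on $\mathbb F_n$. So it is not affine near any point of $\mathbb F_n\cap(0,R)$.

(2) Choose one threshold in each of the $R\Phi(n)$ open gaps of $\mathbb F_n$ in $[0,R]$. By Theorem 1, a strategy that is energy-optimal at one of them needs infinite credit at all later ones.

(3) Add $k$ vertices carrying 0 at grade $L-1$, each by a single arc into the wire of $r$. Add $n$ vertices of Player 0, each with zero-weight arcs to $s$ and to these $k$ vertices. The old levels do not change.

By Proposition 4, each of the $kn$ arcs into the $k$ vertices is compatible exactly when $\delta(\lambda)=0$. Since $|V|\ge2n$, the mediant of two consecutive terms of $\mathbb F_n$ lies in $\mathbb F_{|V|}\setminus\mathbb F_n$. So each of these arcs changes status at least $R\Phi(n)$ times. ∎

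Comin and Rizzi (2016) store a compatibility flag for every arc of Player 0. By Item (3), keeping such flags correct at every threshold takes $\Omega(|V|^2|E|W)$ time, even if the least SEPMs are supplied for free.

### 5.2. Safe Jumps

Fix a start vertex $v$, and let $W^-$ be the least weight of the game. A *phase* examines a threshold $\lambda>W^-$. It *fails* if $f_\lambda(v)=\infty$. Otherwise it *certifies*
$$\mu(\lambda)=\max\{\mathrm{val}^\sigma(v):\sigma\text{ is energy-optimal from }v\text{ at }\lambda\}.$$
This grants the algorithm the best possible choice among all energy-optimal strategies, including all those compatible with the least SEPM.

**Definition 2.** A sequence of phases is *safe* if each threshold is at most the first element of $\mathbb F_{|V|}$ above the best bound certified so far. Initially that bound is $W^-$.

The full scan is safe, and so is the evaluate-and-jump rule of Section 1. It is also safe to skip thresholds over which the levels stay constant, as an Energy-Increasing Jump does. Indeed, a strategy that is energy-optimal at the end of such a stretch is energy-optimal at its beginning. The definition does not restrict how the EGs are solved or how the thresholds are chosen.

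Let $\Gamma'_\nu$ be $\Gamma_\nu$ with a new start vertex $s_0$ of Player 0. It has a loop of weight 0 and an arc of weight $-W$ to $s$. Its value is $\nu$.

For $-W<\lambda\le0$, only the loop achieves credit 0. For $0<\lambda\le\nu$, a strategy is energy-optimal from $s_0$ exactly when it moves to $s$ and is energy-optimal from $s$. Hence Proposition 4 gives
$$\mu(\lambda)=0\ \text{ for }-W<\lambda\le0,\qquad\mu(\lambda)\le\lambda^+\ \text{ for }0<\lambda\le\nu.\tag{5}$$

**Theorem 3.** *For $n$ and $R$ as in Theorem 1, every safe sequence on $\Gamma'_R$ needs at least $R\Phi(n)/2=\Omega(|V|^2W)$ phases to certify the value of $s_0$.*

*Proof.* Let $0=\theta_0<\theta_1<\cdots$ list the non-negative elements of $\mathbb F_n$, so that $\theta_{R\Phi(n)}=R$. The initial bound is below $\theta_0$. Suppose the current bound is at most $\theta_j$. Since $\mathbb F_n\subseteq\mathbb F_{|V|}$, the next threshold is at most $\theta_{j+1}$. By (5), the next bound is at most $\theta_{j+2}$. ∎

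The full scan uses $O(|V|^2W)$ phases, so the bound is tight. At the top of the weight range it is $2^{\Omega(|V|^{1/3})}$. It applies equally when the EGs are solved by strategy improvement.

### 5.3. Jumps with Backtracking

A Unitary-Advance Jump need not be safe, and Theorem 3 does not apply to it. We treat such jumps in a query model.

**Definition 3.** A *$\beta$-backtracking scheme* is a deterministic procedure that is given $|V|$, $|E|$ and $W$ and must output the value of the start vertex. It accesses the game only through phases, each of which reports either failure or $\mu(\lambda)$. At most $\beta$ phases other than the last may fail.

**Theorem 4.** *Fix $\beta\ge0$. Some $\beta$-backtracking scheme uses $O\big((|V|^2W)^{1/(\beta+1)}\big)$ phases on every MPG. For $n$ and $R$ as in Theorem 1, every such scheme uses $\Omega\big((|V|^2W)^{1/(\beta+1)}\big)$ phases on some MPG with $|V|,|E|=\Theta(n)$ and $W=1000R$.*

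*Proof.* There are $S=O(|V|^2W)$ candidate values. Put $p=\lceil S^{1/(\beta+1)}\rceil$, and scan them with strides $p^\beta,p^{\beta-1},\dots,1$. Pass to the next stride after a failure or at the end of the current block. This takes $O(p)$ phases.

For the lower bound, consider the games $\Gamma'_\nu$ with $\nu\in\mathbb F_n\cap[0,R]$. Pad them to equal size with vertices that have a single arc to $o$.

Let $0<\lambda\le\nu$. We claim that $\sigma$ is energy-optimal from $s$ exactly when every path from $s$ to $o$ in $G_\sigma$ costs at most $F(s)$. Necessity follows from Proposition 4(2). For sufficiency, a path that enters the tail costs at most $F(s)+f_\lambda(o)$. Any other path extends to $o$ by fewer than $M$ arcs, so it costs at most $F(s)+MW\le F(s)+f_\lambda(o)$. This proves the claim.

The condition in the claim does not involve $\nu$. By Proposition 4(3), the tail does not affect the payoff secured by such a strategy when $\nu>\lambda^+$. Hence all games with $\nu>\lambda^+$ give the same answer at $\lambda$.

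A phase at $\lambda>0$ therefore splits the candidates into three groups: those that fail, at most two in $[\lambda,\lambda^+]$, and the rest, which all answer alike. A phase at $\lambda\le0$ reveals nothing, by (5).

Let $Q(\tau,\beta)$ be the largest number of these games that can be told apart with $\tau$ phases. We obtain a recurrence of the classical egg-dropping type:
$$Q(\tau,\beta)\le Q(\tau-1,\beta-1)+2+Q(\tau-1,\beta),\qquad Q(0,\beta)=Q(\tau,-1)=1.$$
Induction on $\beta$ gives $Q(\tau,\beta)\le1+3\tau(3\tau+1)^\beta\le(3\tau+1)^{\beta+1}$. There are more than $R\Phi(n)$ games with distinct values, and the bound follows. ∎

On a game with a single value, the algorithm of Comin and Rizzi (2016) backtracks once and performs $O(W+|V|^2)$ phases. The optimum for $\beta=1$ in this model is $\Theta(|V|\sqrt W)$. Their bound meets it when $W=\Theta(|V|^2)$.

## 6. Conclusion

For $1000\le W\le2^{c|V|^{1/3}}$, the least SEPMs of a sparse game can have breakpoints at a constant fraction of all candidate values. At the same time, their strategies certify almost nothing beyond the current threshold. Safe jumps therefore cannot reduce the worst-case order of the number of phases, whereas backtracking can.

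Our constants are very large, mainly because of the $200^6$ charts, and we have not tried to reduce them. The upper limit on $W$ is needed to fit a fold of depth about $\log_2W$ into a link of length about $n^{1/3}$. We do not know whether $\Theta(|V|^2W)$ breakpoints are possible up to $W=2^{\Theta(|V|)}$. Our results also leave open the question of Comin and Rizzi whether a single reweighted EG can be solved in $O(|V||E|W)$ time.
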